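\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\rm T}}
\newcommand{\hb}{\widehat{\beta}}

\begin{document}

\title{Log-Contrast Regression with Sparsely Sampled Compositional Trajectories: Three Visits per Subject Suffice and Two Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional log-contrast regression relates an outcome to the trajectories of many microbial proportions. The error bounds of Sun, Xu, Cong, Li and Chen for this model assume that every trajectory is observed in full, although a study collects only a few samples from each subject. We remove this assumption and keep their fixed design and restricted eigenvalue condition. For trajectories with H\"older exponent above $1/2$, and under an explicit sample size condition, a convex estimator attains the best known group lasso rate for fully observed curves from three suitably scheduled visits per subject. This rate is smaller than the original one when the basis is large. For Lipschitz trajectories, three independent uniform visits cost only an additive logarithm of the basis dimension. We also prove lower bounds for arbitrary non-adaptive schedules. Two visits cannot attain the fully observed rate, and no bounded number can when the exponent is below $1/2$. For schedules with power-law gaps the bounds determine the minimax estimation rate, including its dependence on the restricted eigenvalue, apart from a logarithm in two boundary cases.
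\end{abstract}

\section{Introduction}

Longitudinal microbiome studies ask how the history of a microbial community bears on a later health outcome. That history is seen only when a sample is collected and sequenced. In the preterm infant study of \citet{Sun}, for instance, an infant contributed about twelve stool samples, on irregular days. How many visits a subject needs, and when they should take place, are therefore basic questions for such a study.

The log-contrast model \citep{AB} is the usual regression model for proportions, and \citet{Lin} developed its sparse version. \citet{Sun} allowed the proportions to vary over time. They expanded each of $p$ coefficient curves in $k$ basis functions and proved error bounds for a group lasso with a zero-sum constraint, building on \citet{Lounici}. Sharper bounds for the unconstrained group lasso and lasso are given by \citet{BLT17,BLT18}, and \citet{GLH} treat many functional predictors in reproducing kernel spaces. These results take the design as known. In the functional model the design consists of integrals of the trajectories, and \citet{Sun} left the effect of discrete observation as an open problem.

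For a single random curve measured with noise, that effect is now well understood. \citet{ZYZ} split the measurements within each curve to remove bias, and \citet{CaiLi} and \citet{YanYao} found minimax rates. In that setting a bounded number of measurements per curve gives a polynomially slower rate than full observation. High-dimensional regression with corrupted covariates has been studied by \citet{LW}, \citet{RT} and \citet{Wang}, among others. Their approach can be applied to plain Monte Carlo estimates of the integrals, but the variance of those estimates grows linearly in $k$. We know of no result that attains the fully observed bounds from a bounded number of visits.

We give such a result in the observation model of \citet{Sun}, where compositions are recorded without error at the visit times. Suppose that the trajectories are $\alpha$-H\"older, and that two of three visits fall within distance $x$ of each other with probability of order $x^\gamma$. Let $s$ be the number of relevant components and $\kappa$ the restricted eigenvalue. Up to scale constants, and outside two boundary cases, we show that for large $n$ the minimax estimation error is
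\[
\frac{s}{\kappa^2}\sqrt{\frac{k^{\min(1,\,1+\gamma-2\alpha)}+\log(ep/s)}{n}} .
\]
With two visits the exponent of $k$ is one, however the visits are scheduled. Section~\ref{sec:setup} describes the model and Section~\ref{sec:method} the estimator. Computation is covered in Section~\ref{sec:comp}. The upper and lower bounds are in Section~\ref{sec:th}, and Section~\ref{sec:dis} lists what remains open.

\section{Sampling Scheme and Problem Setup}\label{sec:setup}

Subject $i=1,\ldots,n$ has a fixed trajectory $x_i(t)$, $t\in[0,1]$, in the open simplex of $\R^p$. Put $z_{ij}(t)=\log x_{ij}(t)-p^{-1}\sum_l\log x_{il}(t)$, and let $Z(t)$ be the $n\times p$ matrix with rows $z_i(t)\T$. The coefficient curves are $\beta_j^*(t)=\Phi(t)\T\beta_j^*$ for a basis $\Phi=(\phi_1,\ldots,\phi_k)\T$. The model is
\begin{equation}\label{eq:model}
y=\int_0^1 Z(t)\beta^*(t)\,dt+e=Z\beta^*+e,\qquad \sum_{j=1}^p\beta_j^*=0 .
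\end{equation}
Here $Z=[Z_1,\ldots,Z_p]\in\R^{n\times pk}$, and row $i$ of $Z_j$ is $Z_{ij}=\int z_{ij}\Phi\in\R^k$. Because of the constraint, centering the logarithms does not change the model. The support $\mathcal S=\{j:\beta_j^*\ne0\}$ has at most $s$ elements, where $2\le s\le p$. We write $\|\beta\|_{2,1}=\sum_j\|\beta_j\|$.

The matrix $Z$ is not observed. Each subject has $r\ge1$ rounds of three visits, and the case of main interest is $r=1$. In a round we record the composition at times $(U,U',T)$. The times $U$ and $T$ are uniform on $[0,1]$, the time $T$ is independent of $(U,U')$, and $(U,U')$ has a known density
\begin{equation}\label{eq:f}
f(u,v)\ge c_0|u-v|^{\gamma-1},\qquad 0<\gamma\le1 .
\end{equation}
All rounds are independent of one another and of $e$. Independent uniform visits have $\gamma=1$. Any smaller $\gamma$ is obtained by drawing $U'$ with density proportional to $|U-\cdot\,|^{\gamma-1}$; we call this the \emph{power schedule}.

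\section{Regression with Sparsely Sampled Compositional Predictors}\label{sec:method}

\subsection{The Fully Observed Case}

Let $\Psi_{lj}=(Z_j-Z_l)\T(Z_j-Z_l)/n$. Theorem 1 of \citet{Sun} concerns the zero-sum group lasso with penalty level
\begin{equation}\label{eq:old}
\lambda^2\ge\frac{4\sigma^2}{n}\min_l\max_{j\ne l}\Big[{\rm tr}\,\Psi_{lj}+2\|\Psi_{lj}\|\big\{2q\log(p-1)+\sqrt{kq\log(p-1)}\big\}\Big].
\end{equation}
Under Assumptions \ref{as:noise} and \ref{as:re} below, with probability at least $1-2(p-1)^{1-q}$, its prediction error is at most $16\lambda^2s/\kappa^2$ and its $\ell_{2,1}$ error is at most $16\lambda s/\kappa^2$.

We use the reference-free quantities
\[
\tau=\max_j\|Z_j\|_F^2/n,\qquad \psi=\max_j\|Z_j\|^2/n ,
\]
where $\|\cdot\|$ is the operator norm. Since $\sum_jZ_j=0$, the triangle inequality gives $\tau\le4\max_j{\rm tr}\,\Psi_{lj}$ and $\psi\le4\max_j\|\Psi_{lj}\|$ for every baseline $l$. For a known design without the constraint, the term $\sqrt{k\log p}$ can be removed \citep{BLT17}, and for the lasso $\log p$ can be lowered to $\log(ep/s)$ \citep{BLT18}. Our benchmark is therefore the smaller level $\lambda^2\asymp\sigma^2\{\tau+\psi\log(ep/s)\}/n$.

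\subsection{The Paired-Visit Estimator}

We construct two independent unbiased estimates $A$ and $B$ of $Z$. Let $P_\ell$ be the operator that averages a function over each dyadic interval of length $2^{-\ell}$. Write $u\sim_\ell v$ if $u$ and $v$ lie in the same such interval. With $\bar\ell=\lceil\log_2k\rceil$, put $Q_\ell=P_{\ell+1}-P_\ell$ for $\ell<\bar\ell$ and $Q_{\bar\ell}=I-P_{\bar\ell}$. For one round of subject $i$, define $B_{ij}=z_{ij}(T)\Phi(T)$ and
\begin{equation}\label{eq:A}
A_{ij}=z_{ij}(U)\int\Phi+\frac{z_{ij}(U)-z_{ij}(U')}{f(U,U')}\sum_{\ell=0}^{\bar\ell}2^\ell\,1\{U\sim_\ell U'\}\,(Q_\ell\Phi)(U).
\end{equation}
The fine-scale part of the integral is thus estimated from close pairs of visits, where the increment of the trajectory is small. If the H\"older exponent $\alpha$ of Assumption \ref{as:hol} satisfies $2\alpha\le\gamma$, we ignore $U'$ and take $A_{ij}=z_{ij}(U)\Phi(U)$ instead. For $r>1$ we average $A$ and $B$ over the rounds.

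For $g=(g_1,\ldots,g_p)\in\R^{pk}$, let $|g|_d^2$ be the mean of the $d$ largest values of $\|g_j\|^2$. Fix an integer $1\le s_0\le s$ and define
\begin{equation}\label{eq:est}
\hb\in\arg\min\Big\{\|\beta\|_{2,1}:\ \sum_j\beta_j=0,\ \ \big|A\T(y-B\beta)/n\big|_{s_0}\le\lambda/2\Big\},
\end{equation}
with $\hb=0$ if the constraints cannot be met.

Program \eqref{eq:est} is a Dantzig selector \citep{CT} with an unbiased Gram matrix, as in \citet{RT} and \citet{Wang}. The matrix $A$ acts as an instrument \citep{GT}, and the splitting of visits follows \citet{ZYZ}. The telescoping in \eqref{eq:A} is borrowed from multilevel Monte Carlo \citep{Heinrich,RG}. Close pairs of locations have been used for other purposes by \citet{DL} and \citet{LinWang}.

\section{Computation}\label{sec:comp}

The inequality $|g|_d^2\le a$ holds exactly when there are $u\in\R$ and $v_j\ge0$ with $\|g_j\|^2\le u+v_j$ and $u+\sum_jv_j/d\le a$. Hence \eqref{eq:est} is a second-order cone program of polynomial size.

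Let $\sigma^2$ be the error variance and let $V\ge\sup_{i,t}|z_i(t)\T\beta^*(t)|$. For $0<\delta\le1/e$ we take
\begin{equation}\label{eq:lam}
\lambda^2=\frac{8(\sigma^2+V^2/r)}{n}\,(\widehat\tau+2\widehat\psi L),\qquad L=\log\frac{p}{s_0\delta},
\end{equation}
where $\widehat\tau=\max_j\|A_j\|_F^2/n$ and $\widehat\psi=\max_j\|A_j\|^2/n$. The choice $s_0=1$ needs no knowledge of the sparsity.

\section{Theoretical Perspectives}\label{sec:th}

We address two questions: (1) how accurate \eqref{eq:est} is, and (2) whether another estimator or another schedule could do better. Proofs are in the Supplemental Materials. The first two assumptions are those of \citet{Sun}, and the second concerns the unobserved matrix $Z$.

\begin{assumption}\label{as:noise}
The errors $e_i$ are independent $N(0,\sigma^2)$ variables.
\end{assumption}

\begin{assumption}[Restricted Eigenvalue Condition]\label{as:re}
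There is $\kappa>0$ such that $\|Z\Delta\|\ge\kappa\sqrt n\|\Delta_J\|$ whenever $|J|\le s$, $\sum_j\Delta_j=0$ and $\sum_{j\notin J}\|\Delta_j\|+\min_j\|\Delta_j\|\le3\sum_{j\in J}\|\Delta_j\|$.
\end{assumption}

For an $n\times p$ matrix $M$, let $\|M\|_{\max}$ be its largest absolute entry. Let $\|M\|_{(d)}$ be the maximum of $\|Mx\|/\sqrt n$ over unit vectors with at most $d$ nonzero entries. We say that $Z(\cdot)$ has H\"older constant $h$ in a norm if $\|Z(u)\|\le h$ and $\|Z(u)-Z(v)\|\le h|u-v|^\alpha$ for all $u,v$.

\begin{assumption}[Regularity]\label{as:hol}
The basis satisfies $\int\Phi\Phi\T\preceq I_k$ and $\sup_t\|\Phi(t)\|^2\le C_\Phi k$. For some $0<\alpha\le1$, $Z(\cdot)$ has H\"older constant $H$ in $\|\cdot\|_{(1)}$, and $K$ in both $\|\cdot\|_{(s)}$ and $\|\cdot\|_{\max}$. Also $\sup_{i,t}|z_i(t)\T\beta^*(t)|\le V$.
\end{assumption}

Fourier bases and normalized uniform splines qualify. If each $z_{ij}$ has H\"older constant $H$, one can always take $K=\sqrt sH$. The constant $K$ enters only the sample size condition. Put
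\[
\Lambda=\log(npk/\delta),\qquad D=\sum_{l=1}^k l^{-(2\alpha-\gamma)_+}.
\]

\begin{theorem}[Error Bounds]\label{th:up}
Suppose Assumptions \ref{as:noise}--\ref{as:hol} hold and the visits follow Section \ref{sec:setup}. There are $C_1,C_2$, depending only on $\alpha,\gamma,c_0,C_\Phi$, with the following property. If
\begin{equation}\label{eq:n}
n\sqrt r\ge C_1(K/\kappa)^4\,s\,k^{1+2(\gamma-\alpha)_+}\Lambda^6,
\end{equation}
then with probability at least $1-2\delta$ the estimator \eqref{eq:est}--\eqref{eq:lam} satisfies
\[
\frac1n\|Z(\hb-\beta^*)\|^2\le\frac{16\lambda^2s}{\kappa^2},\qquad
\|\hb-\beta^*\|_{2,1}\le\frac{8\lambda s}{\kappa^2},\qquad
\max_j\|\hb_j-\beta_j^*\|\le\frac{4\lambda\sqrt s}{\kappa^2},
\]
and
\begin{equation}\label{eq:rate}
\lambda^2\le\lambda_*^2:=\frac{C_2}{n}\Big(\sigma^2+\frac{V^2}{r}\Big)\Big\{\tau+\psi L+\frac{H^2}{r}(D+L)\Big\}.
\end{equation}
\end{theorem}

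As $r\to\infty$, condition \eqref{eq:n} becomes void and the terms in $H$ and $V$ vanish. The bounds of \citet{Sun} are then recovered up to a constant, with the benchmark penalty level.

The main point is that $r=1$ is enough. Suppose $H^2\lesssim\psi$ and $V\lesssim\sigma$. If $\alpha>1/2$, a power schedule with $\gamma<2\alpha-1$ has $D=O(1)$, so with $s_0=s$ and fixed $\delta$ three visits attain the benchmark. For Lipschitz trajectories and independent uniform visits, $D\le\log(ek)$. In both cases $\lambda_*^2\lesssim\sigma^2\psi\log(pk/\delta)/n$. In contrast, \eqref{eq:old} requires $\lambda^2\gtrsim\sigma^2\psi(\log p+\sqrt{k\log p})/n$.

\begin{assumption}[$\beta$-min Condition]\label{as:min}
$\min_{j\in\mathcal S}\|\beta_j^*\|>8\lambda_*\sqrt s/\kappa^2$.
\end{assumption}

\begin{corollary}[Selection Consistency]\label{cor:sel}
Under the conditions of Theorem \ref{th:up} and Assumption \ref{as:min}, $\{j:\|\hb_j\|>4\lambda_*\sqrt s/\kappa^2\}=\mathcal S$ with probability at least $1-2\delta$.
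\end{corollary}

For the second question, give each subject $m\ge2$ visits. The $nm$ times may have \emph{any} joint law that does not depend on $(Z(\cdot),\beta^*)$, and they are independent of $e$. Let $g_i$ be the smallest gap between two visits of subject $i$. Put $D_-=1$ if $\alpha=1$, and otherwise
\[
D_-=\frac{k}{n^{-1}\sum_i\E\min(k,1/g_i)^{2\alpha}} .
\]
Let $\Phi$ be an orthonormal basis of the linear splines on $k-1$ equal intervals, where $k-1\ge8$ is a power of two. Fix $\delta=1/100$. Let $\mathcal P$ be the set of pairs $(Z(\cdot),\beta^*)$ in model \eqref{eq:model} that satisfy Assumptions \ref{as:re} and \ref{as:hol} with $K=H\sqrt\Lambda$.

\begin{theorem}[Lower Bounds]\label{th:low}
Suppose Assumption \ref{as:noise} holds and $4\le s\le p$. There are $c,C>0$, depending only on $m$ and $\alpha$, with the following property. If $\kappa\le cHk^{-1/2-\alpha}\Lambda^{-1/2}$ and $n\ge Cs(H/\kappa)^2\Lambda$, then every estimator $\widetilde\beta$ satisfies
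\[
\sup_{\mathcal P}\Prob\bigg(\|\widetilde\beta-\beta^*\|_{2,1}\ge c\min\Big\{\frac{sH}{\kappa^2}\sqrt{\frac{\Theta}{n}},\ \frac{V}{H\sqrt\Lambda}\Big\}\bigg)\ge\frac1{32},
\]
where
\begin{itemize}
\item[(a)] $\Theta=(\sigma^2+V^2)\{D_-+\log(ep/s)\}$ for every $m$;
\item[(b)] $\Theta=V^2k$ if $m=2$.
\end{itemize}
\end{theorem}

To compare the theorems, fix $r$, take $s_0=s$, and note that $\psi\le\tau\le H^2$. Let $n$ be large enough that \eqref{eq:n} holds and the first term of the minimum is the smaller. The power schedule has $\Prob(g_i\le x)\lesssim x^\gamma$. Hence $1+D_-\gtrsim D$ whenever $2\alpha-\gamma\notin\{0,1\}$, and the minimax rate over $\mathcal P$ is
\[
\frac{sH}{\kappa^2}\sqrt{\frac{(\sigma^2+V^2)\{D+\log(ep/s)\}}{n}} .
\]
In the two boundary cases $D\lesssim(1+D_-)\log k$. For $\alpha=\gamma=1$ the displayed rate is still exact when $\log k\lesssim\log(ep/s)$.

Two conclusions hold for all schedules. First, if $\alpha<1/2$ then $D_-\ge k^{1-2\alpha}$, so no bounded number of visits attains the benchmark for large $k$. Second, if $V\asymp\sigma$ and $k\gg\log p$, then by (b) two visits cannot attain even the bound given by \eqref{eq:old}. The order $k$ in (b) is attained by Theorem \ref{th:up} with $\alpha$ lowered to at most $\gamma/2$, since $U'$ is then unused.

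If $\widetilde\beta$ sums to zero and has at most $s$ nonzero groups, Assumption \ref{as:re} gives $\|Z(\widetilde\beta-\beta^*)\|^2/n\ge\kappa^2\|\widetilde\beta-\beta^*\|_{2,1}^2/(4s)$. For such estimators the lower bounds therefore carry over to prediction.

\section{Discussion}\label{sec:dis}

The error bounds of functional log-contrast regression do not require whole trajectories. Two nearby visits and one further visit are enough, and the law of the smallest gap governs the dependence on the basis dimension.

Several limitations remain. We do not claim that \eqref{eq:n} is the weakest sample size condition, or that the dependence on a growing $r$ is sharp. The boundary logarithms are unresolved. The visit law and bounds on $\sigma$ and $V$ are taken as known. Like \citet{Sun}, we assume an exact basis expansion and error-free compositions. The latter matters here, because measurement error does not shrink as two visits approach each other.

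\begin{thebibliography}{99}\small
\bibitem[Aitchison and Bacon-Shone(1984)]{AB} Aitchison, J. and Bacon-Shone, J. (1984) Log contrast models for experiments with mixtures. \emph{Biometrika}, \textbf{71}, 323--330.
\bibitem[Bellec et al.(2017)]{BLT17} Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2017) Towards the study of least squares estimators with convex penalty. arXiv:1701.09120.
\bibitem[Bellec et al.(2018)]{BLT18} Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018) Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, \textbf{46}, 3603--3642.
\bibitem[Cai and Li(2026)]{CaiLi} Cai, T. T. and Li, Y. (2026) The cost of discretization in functional linear regression: minimax rates and adaptation. arXiv:2607.09350.
\bibitem[Cand\`es and Tao(2007)]{CT} Cand\`es, E. and Tao, T. (2007) The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, \textbf{35}, 2313--2351.
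\bibitem[Diggle and Lophaven(2006)]{DL} Diggle, P. and Lophaven, S. (2006) Bayesian geostatistical design. \emph{Scand. J. Statist.}, \textbf{33}, 53--64.
\bibitem[Gautier and Tsybakov(2011)]{GT} Gautier, E. and Tsybakov, A. B. (2011) High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454.
\bibitem[Gordon(1988)]{Gordon} Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.}, \textbf{1317}, 84--106.
\bibitem[Gross(1975)]{Gross} Gross, L. (1975) Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, \textbf{97}, 1061--1083.
\bibitem[Guo et al.(2023)]{GLH} Guo, X., Li, Y. and Hsing, T. (2023) Variable selection and minimax prediction in high-dimensional functional linear model. arXiv:2310.14419.
\bibitem[Heinrich(2001)]{Heinrich} Heinrich, S. (2001) Multilevel Monte Carlo methods. \emph{Lecture Notes in Comput. Sci.}, \textbf{2179}, 58--67.
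\bibitem[Lin et al.(2014)]{Lin} Lin, W., Shi, P., Feng, R. and Li, H. (2014) Variable selection in regression with compositional covariates. \emph{Biometrika}, \textbf{101}, 785--797.
\bibitem[Lin and Wang(2020)]{LinWang} Lin, Z. and Wang, J.-L. (2020) Mean and covariance estimation for functional snippets. arXiv:2006.03211.
\bibitem[Loh and Wainwright(2012)]{LW} Loh, P.-L. and Wainwright, M. J. (2012) High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.}, \textbf{40}, 1637--1664.
\bibitem[Lounici et al.(2011)]{Lounici} Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011) Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, \textbf{39}, 2164--2204.
\bibitem[Rhee and Glynn(2015)]{RG} Rhee, C.-H. and Glynn, P. W. (2015) Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, \textbf{63}, 1026--1043.
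\bibitem[Rosenbaum and Tsybakov(2013)]{RT} Rosenbaum, M. and Tsybakov, A. B. (2013) Improved matrix uncertainty selector. \emph{IMS Collections}, \textbf{9}, 276--290.
\bibitem[Rudelson and Vershynin(2008)]{RV} Rudelson, M. and Vershynin, R. (2008) On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, \textbf{61}, 1025--1045.
\bibitem[Sun et al.(2018)]{Sun} Sun, Z., Xu, W., Cong, X., Li, G. and Chen, K. (2018) Log-contrast regression with functional compositional predictors: linking preterm infant's gut microbiome trajectories to neurobehavioral outcome. arXiv:1808.02403.
\bibitem[Tropp(2012)]{Tropp} Tropp, J. A. (2012) User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, \textbf{12}, 389--434.
\bibitem[Wang et al.(2017)]{Wang} Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2017) Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. arXiv:1702.02686.
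\bibitem[Yan and Yao(2026)]{YanYao} Yan, S. and Yao, F. (2026) Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\bibitem[Zhou et al.(2023)]{ZYZ} Zhou, H., Yao, F. and Zhang, H. (2023) Functional linear regression for discretely observed data: from ideal to reality. \emph{Biometrika}, \textbf{110}, 381--393.
\end{thebibliography}

\appendix
\section*{Supplemental Materials}

\section{Proofs of the Error Bounds}

Constants $C$ depend only on $\alpha,\gamma,c_0,C_\Phi$. Put $E=A-Z$, $F=B-Z$, $w=k^{1/2+(\gamma-\alpha)_+}$ and $q=4\Lambda$. The matrices $E$ and $F$ are independent, and each has independent rows. The condition $\int\Phi\Phi\T\preceq I$ gives $\|\Phi\T x\|_{L^2}\le\|x\|$ and $\|\int h\Phi\|\le\|h\|_{L^2}$. In particular $\|Z_{ij}\|\le K$. Taking $\Delta=(x,-x,0,\ldots,0)$ and $J=\{1\}$ in Assumption \ref{as:re}, we get
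\begin{equation}\label{eq:kap}
\kappa^2\le4\psi\le4\tau\le4K^2 .
\end{equation}

\begin{lemma}\label{lem:quad}
The matrices $E$ and $F$ have mean zero, and the following hold.
\begin{itemize}
\item[(i)] If $\Delta$ has at most $s$ nonzero groups and $\Xi\in\{E,F\}$, then $\E\|\Xi\Delta\|^2\le CnK^2\|\Delta\|^2/r$. If $\Delta$ has one nonzero group, $K$ may be replaced by $H$.
\item[(ii)] $\E\|E_j\|_F^2\le CnH^2D/r$ for every $j$.
\item[(iii)] $M=\max_{i,j}\max(\|E_{ij}\|,\|F_{ij}\|)$ satisfies $\|M\|_{L^{2q}}\le\bar M:=CKw\sqrt{\Lambda/r}$.
\end{itemize}
\end{lemma}

\begin{proof}
Averaging over rounds divides variances by $r$. For (i) and (ii) we may therefore take $r=1$ and bound uncentered second moments.

Put $h=(\Phi\T\Delta_j)_{j\le p}$. Then $(B\Delta)_i=z_i(T)\T h(T)$ has mean $(Z\Delta)_i$, and for sparse $\Delta$,
\[
\E\|B\Delta\|^2=\int\|Z(t)h(t)\|^2dt\le nK^2\|\Delta\|^2 ,
\]
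with $H$ in place of $K$ for a single group. Summing over the coordinates of one group gives $\E\|B_j\|_F^2\le nH^2k$. This also covers $A$ when $2\alpha\le\gamma$, where $D=k$.

Now let $2\alpha>\gamma$. For any $h:[0,1]\to\R^p$ define
\[
Y_{i\ell}(h)=\frac{2^\ell1\{U\sim_\ell U'\}}{f(U,U')}\{z_i(U)-z_i(U')\}\T h(U).
\]
Its mean is $\int(z_i-P_\ell z_i)\T h$, which equals $\int z_i\T h$ when $P_\ell h=0$. If $h$ has at most $s$ nonzero components, \eqref{eq:f} gives
\begin{equation}\label{eq:level}
\frac1n\sum_i\E Y_{i\ell}(h)^2\le\frac{4^\ell K^2}{c_0}\iint_{u\sim_\ell v}|u-v|^{2\alpha+1-\gamma}\|h(u)\|^2\,du\,dv\le\frac{K^2}{c_0}2^{-(2\alpha-\gamma)\ell}\|h\|_{L^2}^2 .
\end{equation}
Again $H$ replaces $K$ for a single component. For $h=(\Phi\T\Delta_j)_j$ we have
\[
(A\Delta)_i=z_i(U)\T P_0h+\sum_\ell Y_{i\ell}(Q_\ell h).
\]
Since $P_\ell Q_\ell=0$ and $P_0+\sum_\ell Q_\ell=I$, the matrix $A$ is unbiased. Each $Q_\ell$ is an orthogonal projection, so Minkowski's inequality and the geometric decay in \eqref{eq:level} give (i).

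For (ii), write $Y_{ij\ell}$ for $Y_{i\ell}$ acting on component $j$. Let $\chi_{\ell a}$, $a\le2^\ell$, be the Haar basis of the range of $Q_\ell$ for $\ell<\bar\ell$. Then
\[
A_{ij}=z_{ij}(U)\int\Phi+\int\Phi\sum_{\ell<\bar\ell}\sum_aY_{ij\ell}(\chi_{\ell a})\chi_{\ell a}+\big(Y_{ij\bar\ell}(Q_{\bar\ell}\phi_l)\big)_{l\le k}.
\]
The squared norm of the middle term is at most $\sum_{\ell,a}Y_{ij\ell}(\chi_{\ell a})^2$. By \eqref{eq:level},
\[
\E\|A_j\|_F^2/n\le CH^2\Big\{1+\sum_{\ell<\bar\ell}2^{(1+\gamma-2\alpha)\ell}+k^{1+\gamma-2\alpha}\Big\}\le CH^2D .
\]

For (iii), note that $\|Q_\ell\Phi(t)\|\le2^{\ell/2}$ for $\ell<\bar\ell$, because one Haar function of level $\ell$ is nonzero at $t$. Also $\|Q_{\bar\ell}\Phi(t)\|\le2\sqrt{C_\Phi k}$. So the term of level $\ell$ in \eqref{eq:A} has norm at most $CK2^{(\gamma-\alpha+1/2)\ell}$. In every case, one round therefore contributes to $A_{ij}$ and $B_{ij}$ a vector of norm at most $CKw$. The bounded differences inequality gives $\Prob\{\|\Xi_{ij}\|>CKw(1+x)/\sqrt r\}\le e^{-x^2}$. A union bound and integration of the tail complete the proof.
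\end{proof}

The next lemma adapts the chaining argument of \citet{RV} to groups and to products.

\begin{lemma}\label{lem:chain}
Let $X,X'\in\R^{n\times pk}$ be fixed, with $\|X_{ij}\|\le M_X$ and $\|X'_{ij}\|\le M_{X'}$. Let $\mathcal T\subset\{\|\Delta\|_{2,1}\le R\}$ and $S_X=\sup_{\mathcal T}\|X\Delta\|$. For independent random signs $\epsilon_i$,
\[
\Big\|\sup_{\mathcal T}\Big|\sum_i\epsilon_i(X\Delta)_i(X'\Delta)_i\Big|\Big\|_{L^q}\le C\Lambda^{5/2}W,\qquad W=R(M_XS_{X'}+M_{X'}S_X).
\]
\end{lemma}

\begin{proof}
Let $v(\Delta)=((X\Delta)_i(X'\Delta)_i)_{i\le n}$, and define the seminorm
\[
\|\Delta\|_*=\max\{\|X\Delta\|_\infty/(RM_X),\ \|X'\Delta\|_\infty/(RM_{X'})\}.
\]
On $\mathcal T$ we have $\|v(\Delta)\|\le W$ and $\|v(\Delta)-v(\Delta')\|\le W\|\Delta-\Delta'\|_*$.

With positive probability, a uniformly random rotation of $\R^k$ makes every entry of every $X_{ij}$ at most $CM_X\sqrt{\Lambda/k}$ in size, and likewise for $X'$. In these coordinates $\mathcal T$ lies in the $\ell_1$ ball of radius $R\sqrt k$. Each point of that ball is the mean of a random vector supported on its $2pk$ vertices. By Hoeffding's inequality, some average of $N$ vertices is within $C\Lambda/\sqrt N$ of the point in $\|\cdot\|_*$. Hence for $u\le1$ the logarithm of the $u$-covering number of $\mathcal T$ is at most $C\Lambda^3/u^2$.

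Dudley's bound, truncated at $u=n^{-1/2}$, shows that the expected supremum is at most $CW(1+\Lambda^{3/2}\log n)$. The supremum is a convex $W$-Lipschitz function of the signs. By Talagrand's concentration inequality, its $L^q$ norm exceeds its mean by at most $C\sqrt q\,W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
For a vector $\Delta$, let $J$ index its $s$ largest groups. Let $\mathcal C$ be the set of zero-sum vectors with $\sum_{j\notin J}\|\Delta_j\|\le\sum_{j\in J}\|\Delta_j\|$. Assumption \ref{as:re} applies on $\mathcal C$, so there
\begin{equation}\label{eq:cone}
\|\Delta\|_{2,1}\le2\sqrt s\|\Delta_J\|,\qquad\|\Delta_J\|\le\|Z\Delta\|/(\kappa\sqrt n).
\end{equation}

\emph{Step 1: $\beta^*$ is feasible.} The residual $\xi=y-B\beta^*=e-F\beta^*$ is independent of $A$. By Hoeffding's lemma, its entries are independent, centered and sub-Gaussian with variance proxy $\sigma_*^2=\sigma^2+V^2/r$. Condition on $A$, which we may assume nonzero, and put $u=1/(4n\sigma_*^2\widehat\psi)$. For an independent $g\sim N(0,I_k)$,
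\[
\E e^{u\|A_j\T\xi\|^2}=\E e^{\sqrt{2u}\,\xi\T A_jg}\le\E e^{u\sigma_*^2\|A_jg\|^2}\le e^{\widehat\tau/(2\widehat\psi)} .
\]
The last step uses $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. By Jensen's inequality,
\[
\exp(u|A\T\xi|_{s_0}^2)\le s_0^{-1}\sum_j\exp(u\|A_j\T\xi\|^2).
\]
Markov's inequality now gives $|A\T\xi/n|_{s_0}^2\le\sigma_*^2(2\widehat\tau+4\widehat\psi L)/n=\lambda^2/4$ with probability at least $1-\delta$.

\emph{Step 2: curvature on $\mathcal C$.} Let $\mathcal T=\{\Delta\in\mathcal C:\|Z\Delta\|^2=n\}$. By \eqref{eq:cone} we may take $R=2\sqrt s/\kappa$ in Lemma \ref{lem:chain}. Split $\Delta\in\mathcal T$ into blocks of $s$ groups, in decreasing order of norm. The block norms sum to at most $\|\Delta_J\|+\|\Delta\|_{2,1}/\sqrt s\le3/\kappa$. Lemma \ref{lem:quad}(i) then gives $\E\|\Xi\Delta\|^2\le n\nu^2$, where $\nu=CK/(\kappa\sqrt r)$.

Put $\eta=\Lambda^{5/2}R/\sqrt n$. Symmetrization, Lemma \ref{lem:chain} with $X=X'=\Xi$, and the Cauchy--Schwarz inequality give
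\[
\|S_\Xi\|_{L^{2q}}^2\le n\nu^2+C\sqrt n\,\eta\bar M\|S_\Xi\|_{L^{2q}},
\]
so $\|S_\Xi\|_{L^{2q}}\le C\sqrt n(\nu+\eta\bar M)$. Next,
\[
\Delta\T A\T B\Delta-\|Z\Delta\|^2=\langle Z\Delta,E\Delta\rangle+\langle Z\Delta,F\Delta\rangle+\langle E\Delta,F\Delta\rangle .
\]
Each inner product is a sum of independent centered terms. The same three tools yield
\[
\Big\|\sup_{\mathcal T}\big|\Delta\T A\T B\Delta/n-1\big|\Big\|_{L^q}\le C\eta\{\bar M+(K+\bar M)(\nu+\eta\bar M)\}\le\frac{C}{\sqrt r}\Big(x+\frac{xK}{\kappa}+x^2\Big),
\]
where $x=\eta Kw\sqrt\Lambda$. Condition \eqref{eq:n} says that $x^2\le4C_1^{-1}(\kappa/K)^2\sqrt r$. By \eqref{eq:kap}, the right side is below $1/6$ once $C_1$ is large. By Markov's inequality, outside an event of probability $e^{-q}\le\delta/4$,
\begin{equation}\label{eq:curv}
\Delta\T A\T B\Delta\ge\|Z\Delta\|^2/2\qquad\text{for all }\Delta\in\mathcal C .
\end{equation}

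\emph{Step 3: the three error bounds.} Work on the events of Steps 1 and 2, and let $\Delta=\hb-\beta^*$. Since $\|\hb\|_{2,1}\le\|\beta^*\|_{2,1}$, we have $\sum_{j\notin\mathcal S}\|\Delta_j\|\le\sum_{j\in\mathcal S}\|\Delta_j\|$. Hence $\Delta\in\mathcal C$. Both vectors are feasible, so $g=A\T B\Delta/n$ satisfies $|g|_s\le|g|_{s_0}\le\lambda$. Arrange the group norms of $g$ and of $\Delta$ in decreasing order. Those of $g$ after the first $s$ are at most $\lambda$, so
\[
\frac{\|Z\Delta\|^2}{2n}\le g\T\Delta\le\lambda\sqrt s\|\Delta_J\|+\lambda\sum_{j\notin J}\|\Delta_j\|\le2\lambda\sqrt s\|\Delta_J\| .
\]
With \eqref{eq:cone}, this gives $\|Z\Delta\|/\sqrt n\le4\lambda\sqrt s/\kappa$ and $\|\Delta_J\|\le4\lambda\sqrt s/\kappa^2$. The three bounds follow.

\emph{Step 4: the size of $\lambda$.} Let $M_0=3\bar M$, so that $\Prob(M>M_0)\le\delta/4$. We use the matrix Chernoff bound \citep{Tropp}: independent positive semidefinite $d\times d$ matrices $Y_i$ of norm at most $M_0^2$ satisfy $\|\sum Y_i\|\le2\|\sum\E Y_i\|+M_0^2q$ with probability at least $1-de^{-q}$. For each $j$, apply it to $E_{ij}E_{ij}\T1\{\|E_{ij}\|\le M_0\}$ and to the traces of these matrices. By Lemma \ref{lem:quad}, outside a further event of probability $p(k+1)e^{-q}\le\delta/4$, every $j$ satisfies
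\[
\frac{\|E_j\|^2}{n}\le\frac{CH^2}{r}+\frac{M_0^2q}{n},\qquad\frac{\|E_j\|_F^2}{n}\le\frac{CH^2D}{r}+\frac{M_0^2q}{n}.
\]
By \eqref{eq:n} and \eqref{eq:kap}, $M_0^2q/n\le C\kappa^4/K^2\le C\psi$. Thus $\widehat\psi\le C(\psi+H^2/r)$ and $\widehat\tau\le C(\tau+H^2D/r)$, which is \eqref{eq:rate}. The excluded events have total probability at most $2\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sel}]
On the event of Theorem \ref{th:up}, each group is estimated to within $a=4\lambda_*\sqrt s/\kappa^2$. So $\|\hb_j\|\le a$ for $j\notin\mathcal S$, and $\|\hb_j\|>2a-a$ for $j\in\mathcal S$.
\end{proof}

\section{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{th:low}]
Constants now depend only on $m$ and $\alpha$. We put a prior on both the trajectories and the coefficients. For (b) the law of the trajectories changes with the coefficients, a device that \citet{Wang} used for missing covariates. There are three cases, specified by integers $b,d,\ell_1$:
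\begin{itemize}
\item[(a1)] $b=d=1$, with $96bm\le2^{\ell_1}<192bm$;
\item[(a2)] $b=d=(k-1)/4$, with the same rule for $\ell_1$, used only if $\alpha<1$;
\item[(b)] $b=(k-1)/4$, $d=b/2$ and $\ell_1=0$, used only if $m=2$.
\end{itemize}

\emph{Step 1: the coefficients.} Divide $[0,1]$ into $b$ equal blocks. Let $u_a$ vanish outside block $a$ and interpolate linearly the values $\sqrt{3b/2}\,(0,-1,2,-1,0)$ at five equally spaced points spanning it. The $u_a$ are orthonormal splines, and each is orthogonal to functions that are affine on its block. Also $|u_a|\le\sqrt{6b}$, and $u_a\ge\sqrt b$ on the middle sixth of the block. Let $P$ be the orthogonal projection onto the span of $u_1,\ldots,u_d$.

By the Varshamov--Gilbert bound, there is $\Omega\subset\{\pm1\}^d$ with $|\Omega|\ge\max(2,2^{d/8})$ and pairwise Hamming distances at least $d/8$. Put $s'=\lfloor(s-2)/2\rfloor$. From components $3,\ldots,p$, form $s'$ disjoint bins, each made of $p'=\lfloor(p-2)/(2s')\rfloor$ disjoint pairs. Independently in each bin, draw a pair and an $\omega\in\Omega$ uniformly. Give the two members of the pair the curves $\pm\rho d^{-1/2}\sum_a\omega_au_a$, and give all other components the zero curve. Call the result $\theta$; we identify curves with their coefficient vectors.

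Each bin has $N=p'|\Omega|$ possible values, at mutual $\ell_{2,1}$ distance at least $\rho$, and
\[
\log N\ge c\{d+\log(ep/s)\}.
\]
All values of $\theta$ have the same Euclidean norm, and $\sup_t|\theta_j(t)|\le4\rho$. Set $\beta_j^*=\theta_j$ for $j\ge3$ and $\beta_1^*(t)=-\beta_2^*(t)=v_0:=V/H$. We require, for a small constant $c_1$,
\begin{equation}\label{eq:cap}
s\rho\le c_1V/(H\sqrt\Lambda).
\end{equation}

\emph{Step 2: the trajectories.} Subjects are drawn independently given $\theta$, and we drop the index $i$. Let $h_{\ell\nu}(t)=(1-|2^\ell t-\nu|)_+$ for $0\le\nu\le2^\ell$. For a small constant $\varepsilon$ and an array $\eta$, put
\[
G_\eta=\varepsilon H\,(I-P)\sum_{\ell=0}^{\ell_1}\sum_\nu2^{-\alpha\ell}\eta_{\ell\nu}h_{\ell\nu}.
\]
With independent standard Gaussian arrays $\pi_j$ and $\eta_j$, let
\[
X_j=4\kappa\,\pi_j\T\Phi+1\{j\ge3\}G_{\eta_j},\qquad S=\sum_{j\ge3}\int X_j\theta_j=4\kappa\sum_{j\ge3}\pi_j\T\theta_j .
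\]
Let $w_1,\ldots,w_{m+1}$ be tents of height $\varepsilon H$ on the $m+1$ equal subintervals of $[0,1]$. Let $w_0$ be the tent of that height on $[3/4,1]$. Let $\zeta_0,\ldots,\zeta_{m+1}$ be further independent variables, with density proportional to $(1-x^2)^2$ on $[-1,1]$. This density has finite Fisher information. Define
\[
\widetilde X_1=X_1+\sum_{\nu\ge1}\zeta_\nu w_\nu+\xi w_0,\qquad
\xi=\begin{cases}0&\text{in (a1) and (a2)},\\ \zeta_0-S/(v_0\int w_0)&\text{in (b)}.\end{cases}
\]
The composition is proportional to $\exp(\widetilde X_1,X_2,\ldots,X_p)$. The response is $y=v_0\int(\widetilde X_1-X_2)+S+e$.

\emph{Step 3: the prior lies in $\mathcal P$ with probability at least $31/32$.} We start with two facts that hold in any norm. A series $\sum_\nu M_\nu h_{\ell\nu}$ with $\|M_\nu\|\le a$ is bounded by $a$ and has increments at most $2a\min(1,2^\ell|u-v|)$. Hence the sum over levels with weights $2^{-\alpha\ell}$ has H\"older constant at most $Ca$; for $\alpha=1$ this holds because the number of levels is bounded. Second, $P$ increases H\"older constants by at most a constant factor. Indeed, if $M(\cdot)$ has constant $a$, then $\|\int Mu_{a'}\|\le ab^{-\alpha-1/2}$ for each block $a'$. So $PM$ is a single-level series of mesh $1/(4b)$ with coefficients at most $\sqrt6\,ab^{-\alpha}$.

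The term $4\kappa\pi_j\T\Phi$ is a single-level series of mesh $1/(k-1)$. Its coefficients are Gaussian, with standard deviation at most $C\kappa\sqrt k\le\varepsilon Hk^{-\alpha}\Lambda^{-1/2}$. Collected over subjects and components, the standardized coefficients of all the series form at most $Ck$ standard Gaussian matrices, some with two columns set to zero. Since $n\ge Cs\Lambda$, with probability at least $0.99$ all of them have $\|\cdot\|_{(s)}\le C$ and $\|\cdot\|_{\max}\le C\sqrt\Lambda$, before and after centering the rows. By \eqref{eq:cap}, with probability at least $0.99$ every subject has $|\xi|\le2$. For small $\varepsilon$, the H\"older constants are then at most $H$ and $H\sqrt\Lambda$, as required. Moreover,
\[
|z(t)\T\beta^*(t)|\le C\varepsilon Hv_0+CH\sqrt\Lambda\,s\rho\le V .
\]

To check Assumption \ref{as:re}, let $Z^0$ be the integrated design of $(X_1,\ldots,X_p)$. Its rows are Gaussian with block diagonal covariance $\Sigma$, where $\Sigma_j\succeq16\kappa^2I$ and ${\rm tr}\,\Sigma_j\le CH^2$. Take $\Delta$ as in that assumption, so that $\|\Delta\|_{2,1}\le4\sqrt s\|\Delta\|$. Modulo the span of the $m+2$ vectors $(\zeta_{i\nu})_{i\le n}$, we have $Z\Delta=Z^0\Delta'$. Here $\Delta'=\Delta$ in (a1) and (a2), while in (b)
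\[
\Delta'=\Delta-\theta\,\frac{\int w_0\Phi\T\Delta_1}{v_0\int w_0}.
\]
By \eqref{eq:cap}, $\|\Delta'-\Delta\|_{2,1}\le\|\Delta\|/2$. Hence $\|\Delta'\|\ge\|\Delta\|/2$ and $\|\Delta'\|_{2,1}\le9\sqrt s\|\Delta'\|$. The set of unit vectors $\Sigma^{1/2}\Delta'/\|\Sigma^{1/2}\Delta'\|$ therefore has Gaussian width at most $C\sqrt{s\Lambda}H/\kappa$.

By \citet{Gordon}, a standard Gaussian matrix $\Gamma$ with $n'$ rows satisfies $\inf\|\Gamma x\|\ge\sqrt{n'-1}-\mathrm w-4$ with probability at least $1-e^{-8}$, over any set of unit vectors of width $\mathrm w$. Project out the vectors $(\zeta_{i\nu})_i$, which are independent of $Z^0$, and apply this with $n'=n-m-2$. The condition on $n$ gives $\|Z\Delta\|\ge\frac12\sqrt n\|\Sigma^{1/2}\Delta'\|\ge\kappa\sqrt n\|\Delta\|$.

\emph{Step 4: the information in one subject.} Condition on the visit times $t_1,\ldots,t_m$, with smallest gap $g$. Let $W$ collect the values $X_j(t_v)$, $j\ge3$. For fixed $\theta$, let $\mu=\E(S\mid W)$. Define
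\[
\operatorname{cost}(\theta_j)=\inf\{\|\eta\|^2:G_\eta(t_v)=\theta_j(t_v)\text{ for all }v\}.
\]
The covariance of $\int X_j\theta_j$ with $X_j(t)$ is $16\kappa^2\theta_j(t)$. For any $x\in\R^m$, the Cauchy--Schwarz inequality gives
\[
\Big\{\sum_vx_v\theta_j(t_v)\Big\}^2\le\operatorname{cost}(\theta_j)\operatorname{Var}\Big\{\sum_vx_vX_j(t_v)\Big\}.
\]
The components are independent and Gaussian, so
\begin{equation}\label{eq:var}
\operatorname{Var}(\mu)\le256\kappa^4\sum_j\operatorname{cost}(\theta_j).
\end{equation}

In (a1) and (a2) we claim that
\begin{equation}\label{eq:cost}
\operatorname{cost}(\theta_j)\le C\rho^2H^{-2}\min(b,1/g)^{2\alpha}.
\end{equation}
Suppose first that $g<8/b$. The middle sixth of a block contains the supports of at least $16m-3$ hats of level $\ell_1$, and at most $2m$ of them are nonzero at a visit. In each visited block $a$, choose such a hat $h_a$ that vanishes at all visits. Then $\int h_au_a\ge c/\sqrt b$. Put
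\[
h=-\sum_{a\ \rm visited}\frac{\int\theta_ju_a}{\int h_au_a}\,h_a .
\]
The function $(I-P)h=h+\sum_{a\ \rm visited}(\int\theta_ju_a)u_a$ agrees with $\theta_j$ at every visit. It uses at most $m$ hats, with coefficients of size at most $C\rho$. So the cost is at most $C\rho^2b^{2\alpha}/H^2$.

Suppose next that $g\ge8/b$. Take the smallest $\ell$ with $2^{-\ell}\le g/8$, so that $2^\ell\le\min(b,16/g)$. For each $v$, give the coefficient $\theta_j(t_v)$ to the two hats centered at the ends of a level-$\ell$ interval containing $t_v$. These hats vanish at the other visits. The resulting function interpolates $\theta_j$ at the visits. It is affine on each block, so $P$ annihilates it. Its cost is at most $C\rho^2g^{-2\alpha}/H^2$, which proves \eqref{eq:cost}.

In (b), $\theta_j$ is supported in $[0,1/2]$, and the $G_\eta$ are the affine functions. Suppose that one visit lies in $(3/4,1)$. Then either $\theta_j$ vanishes at both visits, or the visits are at least $1/4$ apart. In both cases $\operatorname{cost}(\theta_j)\le C\rho^2/H^2$.

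Choose $\nu_*\ge1$ such that $w_{\nu_*}$ vanishes at all visits. Let $R$ consist of $y$, the paths $X_1$ and $X_2$, and the $\zeta_\nu$ with $\nu\ne0,\nu_*$. In (b), include $\xi$ in $R$ if a visit lies in $(3/4,1)$. The subject's data are a function of $(W,R)$. Given $(X_j)_{j\ge3}$ and $\theta$, the law of $R$ depends only on $S$. Its Fisher information $\mathcal J$ about $S$ is bounded as follows.
\begin{itemize}
\item In (a1) and (a2), $R$ is informative only through $S+e+\zeta_{\nu_*}v_0\int w_{\nu_*}$. Hence $\mathcal J\le\min(\sigma^{-2},CV^{-2})\le C/(\sigma^2+V^2)$.
\item In (b) with a visit in $(3/4,1)$, $R$ also contains $\zeta_0-S/(v_0\int w_0)$. Hence $\mathcal J\le C/V^2$.
\item In (b) with no such visit, $S$ cancels from $y$. Then $R$ is independent of $W$.
\end{itemize}

The Gaussian logarithmic Sobolev inequality \citep{Gross} states that a law with density $\varphi$ relative to $N(0,v)$ has divergence from it at most $(v/2)\E\{(\log\varphi)'\}^2$, the expectation being under that law. Apply it to the law of $\mu$ given $R$, and average over $R$; this is the usual route to Efroimovich-type inequalities. The variable $S-\mu$ is independent of $W$, and adding independent noise does not increase Fisher information. In the first two cases we obtain
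\begin{equation}\label{eq:lsi}
I_\theta(W;R)=I_\theta(\mu;R)\le\mathcal J\operatorname{Var}(\mu)/2 .
\end{equation}
In the third case $I_\theta(W;R)=0$.

The marginal laws of $W$ and $R$ do not depend on $\theta$, because $S\sim N(0,16\kappa^2\|\theta\|^2)$. So $I_\theta(W;R)$ is the divergence of the law of $(W,R)$ from a single law that is free of $\theta$. Sum over subjects, and average over $\theta$ and the times. By \eqref{eq:var}--\eqref{eq:lsi}, the mutual information $I$ between $\theta$ and the data satisfies
\begin{equation}\label{eq:info}
I\le\frac{Cn\kappa^4s'\rho^2}{H^2}\times
\begin{cases}(\sigma^2+V^2)^{-1}\,n^{-1}\sum_i\E\min(b,1/g_i)^{2\alpha}&\text{in (a1) and (a2)},\\ V^{-2}&\text{in (b)}.\end{cases}
\end{equation}

\emph{Step 5: conclusion.} Take the largest $\rho$ for which \eqref{eq:cap} holds and the right side of \eqref{eq:info} is at most $(s'/4)\log N$. In each bin, truncate the $\ell_{2,1}$ error of $\widetilde\beta$ at $\rho/2$, and let $\mathcal L$ be the sum over bins. Put $u=4\rho^{-1}\log N$. For a fixed $\widetilde\beta$, at most one value in a bin is closer than $\rho/2$. So the prior mean of $e^{-u\mathcal L}$ is at most
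\[
\{N^{-1}+(1-N^{-1})N^{-2}\}^{s'}\le N^{-s'/2}.
\]
The Donsker--Varadhan inequality gives $u\,\E\mathcal L\ge(s'/2)\log N-I$, and hence $\E\mathcal L\ge s'\rho/16$. As $\mathcal L\le s'\rho/2$, we get $\Prob(\mathcal L\ge s'\rho/32)\ge1/16$. By Step 3, for some element of $\mathcal P$ the error is at least $s'\rho/32$ with probability at least $1/32$.

Finally, $s'\asymp s$, and the chosen $\rho$ satisfies
\[
s\rho\ge c\min\Big\{\frac{sH}{\kappa^2}\sqrt{\frac{\Theta'}{n}},\ \frac{V}{H\sqrt\Lambda}\Big\}.
\]
Here $\Theta'$ equals $(\sigma^2+V^2)\log(ep/s)$ in (a1), $(\sigma^2+V^2)D_-$ in (a2), and $V^2k$ in (b). The larger of the first two proves part (a), where (a1) alone suffices for $\alpha=1$. The third proves part (b).
\end{proof}

\end{document}
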